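# Distribution Shift Acts as a Margin: Optimal Learning of Prediction Sets for Out-of-Distribution Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for out-of-distribution (OOD) data must keep their coverage on every target domain within $f$-divergence $\rho$ of the convex hull of $d$ source domains. We study how well the smallest such set can be learned from a class of VC dimension $k$, given $m$ examples per source. Without shift the error is of order $\sqrt{k/m}$, and one would expect shift to make learning harder. We prove that it makes learning faster. For the KL divergence, the $\chi^2$-divergence and every smooth $f$ with $f''>0$, the minimax error at confidence $1-\delta$ is, up to constants,
$$\sqrt{\frac{\log(d/\delta)}{m}}+\frac{k\log\big(e+\sqrt{m\rho/k}\big)}{m\sqrt\rho+\sqrt{km}} .$$
The second term is the classical fast rate under a Massart margin $\sqrt\rho$, but here it holds for all source distributions. It is attained by fitting two sets on independent halves of the data and flipping a coin at test time. The coin is necessary, and no such gain exists for the total variation distance. When sources can be sampled on demand, $\tilde\Theta\big(k/(\epsilon(\epsilon+\sqrt\rho))+d/\epsilon^2\big)$ examples in total are necessary and sufficient for error $\epsilon$.

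## 1 Introduction

Learned models are often deployed in environments that differ from those in which their data were collected. When mistakes are costly, such a model should report a set of labels that contains the truth with probability at least $1-\alpha$. Split conformal prediction (SCP) does this for exchangeable data (Vovk, Gammerman, and Shafer 2005), but loses its guarantee on an unseen domain.

Zou and Liu (2024), extending Cauchois et al. (2024), restore the guarantee for all targets within $f$-divergence $\rho$ of the convex hull of the sources. They fix a nonconformity score and raise its threshold until every source is covered at a higher level $\beta$. This makes the set valid, but whether it is small depends on the score, which must itself be learned.

Since a set is valid exactly when it covers each source at level $\beta$, learning it appears to be ordinary multi-distribution learning at a different level. The optimal error for that problem is of order $\sqrt{k/m}$. We show that this reduction is lossy. The worst shift moves mass to the places where a predictor misses, and it has less effect when those places are uncertain. Now compare two independent fits. If they agree, each validates the other and there is little overfitting. If they disagree, choosing between them at random gains robustness, and this gain pays for the overfitting.

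Our results are as follows.

- We determine the minimax error up to constants, jointly in $m,k,d,\delta$ and $\rho$ (Corollary 12). For fixed $\rho>0$, the class costs $\tilde\Theta(k/\epsilon)$ examples per source, compared with $\Theta(k/\epsilon^2)$ at $\rho=0$.
- For marginal coverage, no splitting and no added randomness are needed. Any learner may choose its score and threshold on the same data, after a correction of order $\tilde O(k/(m\sqrt\rho))$ (Theorem 9).
- With on-demand sampling, the class is paid for only once across all sources (Theorem 10).

§2 reviews earlier work and §3 sets up the problem. §4 shows that a single set cannot be learned at a fast rate. §5 gives our predictors and §6 proves their optimality. §7 discusses scope and technique, and §8 concludes. Proofs are in Appendix A.

## 2 Related Works

**Conformal prediction.** Cauchois et al. (2024), Zou and Liu (2024) and Ai and Ren (2024) calibrate a given score against $f$-divergence shifts. Yang and Jin (2026) learn a score for several sources with $\rho=0$. They prove finite-sample validity, and asymptotic optimality under consistency assumptions. Scott and Nowak (2006), Bai et al. (2022) and Yang and Kuchibhotla (2025) optimize size over a class of sets without shift. Their general guarantees involve the square root of the complexity divided by the sample size. We obtain a faster rate without any assumption on the distributions.

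**Robust and multi-distribution learning.** The robust error of a deterministic classifier is a monotone function of its ordinary error (Hu et al. 2018). Zhou and Liu (2023) study the resulting sample complexity under the $\chi^2$-divergence. Randomization is known to improve robust decisions when the nominal distribution is given (Levy 2009; Delage, Kuhn, and Wiesemann 2019). We show that it also changes the rate of learning. Without shift, on-demand learning from $d$ sources (Blum et al. 2017; Haghtalab, Jordan, and Zhao 2022) has sample complexity $\tilde\Theta((k+d)/\epsilon^2)$ (Zhang et al. 2024; see also Peng 2024).

**Fast rates.** Massart and Nédélec (2006) prove upper and lower bounds of order $k\log(mh^2/k)/(mh)$ for classification under a margin assumption $h$. The closest idea to ours is that of Bousquet and Zhivotovskiy (2021). They obtain fast rates without a margin by abstaining, at a discounted cost, where good classifiers disagree. This builds on aggregation (Audibert 2007), where offset complexities are a standard tool (Liang, Rakhlin, and Sridharan 2015). Section 7 compares the arguments.

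## 3 Preliminaries

**Notations.** Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $Pw=\int w\,dP$. We identify a prediction set with its graph $C\subseteq\mathcal Z$, and write $\triangle$ for symmetric difference. Its size is $|C|=\mu(C)$ for a known measure $\mu$, such as a reference law on $\mathcal X$ times counting or Lebesgue measure on $\mathcal Y$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $k,d,1/\epsilon,1/\delta$.

### 3.1 Out-of-Distribution Generalization

Let $f$ be closed and convex on $[0,\infty)$ and finite on $(0,\infty)$, with $f(1)=0$. For $T\ll S$, let $D_f(T\Vert S)=S f(dT/dS)$. We call $f$ **regular** if $f''$ is continuous and positive on $(0,\infty)$. Given sources $S_1,\dots,S_d$, the targets are
$$\mathcal T_{f,\rho}=\Big\{T:\ D_f\Big(T\,\Big\Vert\sum_i\lambda_iS_i\Big)\le\rho\ \text{ for some probability vector }\lambda\Big\}.$$
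For $\rho=0$ this means the convex hull itself.

A randomized predictor is described by its inclusion probabilities $\phi:\mathcal Z\to[0,1]$, and has expected size $|\phi|=\mu\phi$. It is **valid** if $T\phi\ge1-\alpha$ for all $T\in\mathcal T_{f,\rho}$. Put $\beta(0)=1-\alpha$, and for $\rho>0$ put
$$\beta=\beta(\rho)=\sup\Big\{b\in[1-\alpha,1):\ bf\Big(\frac{1-\alpha}{b}\Big)+(1-b)f\Big(\frac{\alpha}{1-b}\Big)\le\rho\Big\}.$$
This is the level $g_{f,\rho}^{-1}(1-\alpha)$ of Zou and Liu (2024).

Throughout, $\alpha\le1/2$, $\delta\le1/8$ and $0\le\rho\le\rho_0$, where $u_0:=1-\beta(\rho_0)>0$. For KL and $\chi^2$, every finite $\rho_0$ is allowed. The positive constants $c,K$ and those in $\asymp$ depend only on $f,\alpha,\rho_0$. The constants $c_0,c_1$ are universal.

The following fact is essentially due to Cauchois et al. (2024) and Zou and Liu (2024).

**Lemma 1.** *A set $C$ is valid if and only if $\min_iS_i(C)\ge\beta$.*

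### 3.2 Learning Prediction Sets

Let $\mathcal C$ be a class of sets of VC dimension at most $k$, where $k\ge1$. The sublevel sets of a fixed score have $k=1$. Those of all scores linear in $p$ features have $k\le p+1$. Define
$$V(b)=\min\{|C|:\ C\in\mathcal C,\ \min_iS_i(C)\ge b\},$$
with $\min\emptyset=\infty$. Thus $V(\beta)$ is the size achieved by an oracle that knows the sources and picks the best score and threshold. We assume that $\mathcal C$ is countable and that minima of the size are attained. Without attainment, the size bounds gain an arbitrarily small additive term.

**Definition 2.** A learner has **slack** $\epsilon$ if, for all sources, with probability at least $1-\delta$ its output $\hat\phi$ is valid and $|\hat\phi|\le V(\beta+\epsilon)$. The minimax slack $\epsilon^\star$ is the infimal slack achievable from $m$ i.i.d. examples per source, in the worst case over $(\mathcal Z,\mu,\mathcal C)$.

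The learner may output any $\phi$. The question is the following.

> *Is learning a valid set under shift as hard as learning a set that covers each source at level $\beta$? If not, what is the optimal slack?*

## 4 A Single Set Fails to Learn Fast

For learners that must commit to one set, the two problems coincide by Lemma 1, and the usual rate applies.

**Proposition 3.** *Let $m\ge Kk$. For every $f$ and $\rho$, there is a class of VC dimension at most $k$ on which every learner with $\{0,1\}$-valued output has slack at least $c\sqrt{k/m}$.*

A toy example shows what such learners miss. Take $f(t)=(t-1)^2$, $\alpha=0.1$ and $\rho=16/49$, so that $\beta=0.98$. Let one source give four labels the probabilities $0.96$, $0.015$, $0.015$ and $0.01$. The best sets of two labels are $\{1,2\}$ and $\{1,3\}$. Both have source coverage $0.975$, so neither is valid.

Now choose between them with a fair coin. The miss probabilities become $\ell=(0,\frac12,\frac12,1)$. By Cauchy–Schwarz, every target satisfies
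$$T\ell\le S\ell+\sqrt{\rho\operatorname{Var}_S\ell}<0.0993 .$$
Two invalid sets have produced a valid predictor of the same size.

## 5 Corrected Learning for OOD Data

### 5.1 The Margin of the Target Distribution Set

Put $u=1-\beta$, $r_0=(1-\alpha)/\beta$ and $r_1=\alpha/u$. The last two are the likelihood ratios of the worst target inside and outside a set of source coverage $\beta$. Let $f^*(y)=\sup_{t\ge0}\{ty-f(t)\}$.

**Definition 4** (Margin). For $\rho>0$, fix subgradients $y_0\in\partial f(r_0)$ and $y_1\in\partial f(r_1)$, and let
$$\gamma=\frac{\frac12\big(f^*(y_0)+f^*(y_1)\big)-f^*\big(\frac{y_0+y_1}2\big)}{f^*(y_1)-f^*(y_0)}\in\Big[0,\frac12\Big].$$
For $\rho=0$, let $\gamma=0$.

**Lemma 5** (Disagreement counts as coverage). *There is $s>0$, depending only on $f,\rho,\alpha$, with the following property. For sets $C_1,C_2$, put*
$$\phi=\tfrac12(1_{C_1}+1_{C_2}),\qquad q=\phi+\gamma1_{C_1\triangle C_2}.$$
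*If $T\in\mathcal T_{f,\rho}$ with mixture weights $\lambda$, then*
$$T\phi-(1-\alpha)\ \ge\ s\sum_i\lambda_i\,(S_iq-\beta).$$

**Lemma 6.** *If $f$ is regular, then $r_1-r_0\asymp\sqrt\rho$ and $\gamma\ge c\sqrt\rho$.*

### 5.2 Coverage Guarantees for Empirical Source Distributions

Define
$$\mathcal E_k(m,\gamma)=\frac{k\log\big(e+\gamma\sqrt{m/k}\big)}{\gamma m+\sqrt{km}}=\sqrt{\frac km}\;\omega\Big(\gamma\sqrt{\frac mk}\Big),\qquad \omega(y)=\frac{\log(e+y)}{1+y}.$$
The function $\omega$ is decreasing, and $\omega(y)\le a\,\omega(ay)$ for $a\ge1$. Also, $m\mathcal E_k(m,\gamma)$ increases with $m$. Adding $\mathcal Z$ to $\mathcal C$ raises the VC dimension by at most one, and $\mathcal E_{k+1}\le2\mathcal E_k$. We therefore assume $\mathcal Z\in\mathcal C$ in this section.

We first bound the part of the overfitting that disagreement does not pay for.

**Proposition 7.** *Let $Z_1,\dots,Z_n$ be independent with laws $P_1,\dots,P_n$. Fix a set $C_0$ and write $h_C=1_C-1_{C_0}$. For $\gamma\in[0,1]$, let*
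$$G_\gamma=\sup_{C\in\mathcal C}\sum_{l=1}^n\big\{h_C(Z_l)-P_lh_C-\gamma P_l(C\triangle C_0)\big\}.$$
*Then $\mathbb EG_\gamma\le c_0n\mathcal E_k(n,\gamma)$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$G_\gamma\le c_0\big(n\mathcal E_k(n,\gamma)+\sqrt{nx}\big).$$

Split each source sample into two halves of size $\lfloor m/2\rfloor$, with empirical distributions $\hat S_i^1$ and $\hat S_i^2$.

**Theorem 8** (Two fits and a coin). *Let $m\ge2$ and*
$$\tau=c_1\Big(\sqrt{\log(d/\delta)/m}+\mathcal E_k(m,\gamma)\Big)\le u .$$
*For $j=1,2$, let any procedure that sees only the $j$-th halves return a set $C_j\in\mathcal C$ with $\min_i\hat S_i^j(C_j)\ge\beta+\tau$. Then $\hat\phi=\frac12(1_{C_1}+1_{C_2})$ is valid with probability at least $1-\delta$. If each $C_j$ is a smallest such set, the learner has slack $2\tau$.*

Theorem 8 is conditional on the data, so the target may depend on the data. Zou and Liu (2024) ask only for marginal coverage on each fixed target. In that case the randomness of the sample can play the role of the coin.

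**Theorem 9** (Marginal coverage without splitting). *Let $\hat S_i$ be the empirical distribution of all $m$ examples from source $i$. Suppose a learner returns $\hat C\in\mathcal C$ with*
$$\min_i\hat S_i(\hat C)\ge\beta+c_0\mathcal E_k(m,\gamma)\quad\text{almost surely.}$$
*Then, for every $T\in\mathcal T_{f,\rho}$ and an independent $(X,Y)\sim T$,*
$$\mathbb P\big(Y\in\hat C(X)\big)\ge1-\alpha .$$
*If $\hat C$ is a smallest such set, then with probability at least $1-\delta$,*
$$|\hat C|\le V\Big(\beta+c_0\mathcal E_k(m,\gamma)+\sqrt{\log(d/\delta)/(2m)}\Big).$$

**Remark 1.** The correction in Theorem 9 does not depend on $d$. Neither validity statement requires the optimization to be solved exactly. Any training method may be used, as long as its output lies in $\mathcal C$ and meets the empirical constraint.

### 5.3 Sampling the Sources on Demand

Suppose now that the learner chooses which source each example comes from. Fix $\epsilon\in(0,u]$ and set
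$$b=\beta+\epsilon,\qquad \xi=\frac{\epsilon}{\log(8d)},\qquad L=\Big\lceil\frac{2\log(4d/\delta)}{\xi^2}\Big\rceil,\qquad\theta=\frac1{L\xi}.$$
Let $N\ge d$ be the least integer with
$$(c_0+1)\Big(15\,\mathcal E_k(15N,\gamma)+\sqrt{15x_N/N}\Big)\le\xi,\qquad x_N=d\log(30N)+\log(12/\delta).\tag{1}$$
Start with two empty pools of examples and $\hat A_{0,i}=0$. For $t=1,\dots,L$:

1. Put $n_{t,i}=\lceil (N/d)\exp(\theta\max_{t'<t}\hat A_{t',i})\rceil$. If $\sum_in_{t,i}>15N$, stop and output $\mathcal Z$. Otherwise enlarge each pool to hold $n_{t,i}$ examples from source $i$.
2. For $j=1,2$, let $\hat S^j_i$ be the empirical distributions in pool $j$. Using a fixed tie-breaking rule, choose a smallest $C_{t,j}\in\mathcal C$ with $\sum_in_{t,i}\big(b-\hat S_i^j(C_{t,j})\big)_+\le\xi N$.
3. Form $q_t$ from $C_{t,1}$ and $C_{t,2}$ as in Lemma 5. Draw a fresh $Z_{t,i}\sim S_i$ for each $i$, and put $\hat A_{t,i}=\hat A_{t-1,i}+b-q_t(Z_{t,i})$.

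Output the uniform mixture of the $2L$ sets $C_{t,j}$.

**Theorem 10.** *This learner has slack $\epsilon$. Its total number of examples is at most*
$$30N+dL=\tilde O\Big(\frac{k}{\epsilon(\epsilon+\gamma)}+\frac d{\epsilon^2}\Big).$$

### 5.4 Examples

**Example 1** ($\chi^2$-divergence). For $f(t)=(t-1)^2$,
$$\gamma=\frac{r_1-r_0}{4(r_1+r_0)}.$$
In the toy example, $\gamma=5/29$.

**Example 2** (KL divergence). For $f(t)=t\log t$,
$$\gamma=\frac{\sqrt{r_1}-\sqrt{r_0}}{2(\sqrt{r_1}+\sqrt{r_0})}.$$
At $\alpha=\rho=0.1$ this is about $0.22$, so a modest radius already gives a substantial margin.

**Example 3** (Total variation). For $f(t)=|t-1|/2$ and $0<\rho<\alpha$, the conjugate is affine on $[y_0,y_1]=[-\frac12,\frac12]$. Hence $\gamma=0$.

## 6 Optimality

The following bounds apply to all learners, including randomized ones and those whose output lies outside $\mathcal C$. They already hold for finite label sets, with size equal to cardinality.

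**Theorem 11.** *Let $m\ge K(k+\log(d/\delta))$ in (a)–(c).*

(a) *For every $f$,*
$$\epsilon^\star\ge c\Big(\sqrt{\log(d/\delta)/m}+\mathcal E_k(m,r_1-r_0)\Big).$$

(b) *For total variation, $\epsilon^\star\ge c\sqrt{k/m}$.*

(c) *Suppose a learner is only required to be marginally valid, and to satisfy $|\hat\phi|\le V(\beta+\epsilon)$ with probability at least $1-m^{-2}$. In the worst case over $(\mathcal Z,\mu,\mathcal C)$, this still forces $\epsilon\ge c\,\mathcal E_k(m,r_1-r_0)$.*

(d) *For regular $f$ and $\epsilon\le c$, an on-demand learner with slack $\epsilon$ needs, in the worst case, a total budget of at least*
$$c\Big(\frac k{\epsilon(\epsilon+\sqrt\rho)}+\frac d{\epsilon^2}\Big).$$

Combining Lemma 6 with Theorems 8, 10 and 11 gives our main result.

**Corollary 12** (Minimax rates). *Let $f$ be regular. Uniformly over $0\le\rho\le\rho_0$ and $m\ge K(k+\log(d/\delta))$,*
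$$\epsilon^\star\asymp\sqrt{\frac{\log(d/\delta)}m}+\frac{k\log\big(e+\sqrt{m\rho/k}\big)}{m\sqrt\rho+\sqrt{km}} .$$
*For $\epsilon\le c$, the on-demand sample complexity is*
$$\tilde\Theta\Big(\frac{k}{\epsilon(\epsilon+\sqrt\rho)}+\frac d{\epsilon^2}\Big).$$

**Remark 2.** The acceleration begins at $\rho\asymp k/m$. Once $k\log m\le\sqrt{m\rho}$, the first term dominates. Learning the best score in the class then costs no more, up to constants, than calibrating one fixed score.

## 7 Discussions

### 7.1 The Scope of Our Results

The benchmark is the best single set in $\mathcal C$, which is the oracle version of the threshold method. We do not claim the same rate against the best mixture of sets. The target must not depend on the test-time coin, and Proposition 3 shows that some such restriction is necessary.

The radius $\rho$ and the size measure $\mu$ are inputs. Our results concern sample size only: finding a smallest feasible set may be computationally hard, and we have not optimized the universal constants. The on-demand bounds match only up to logarithmic factors.

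### 7.2 The Difference in Proof Techniques

Zou and Liu (2024) apply the worst-case coverage function to each realized set, and control the empirical distributions uniformly. By Proposition 3, any argument that certifies the realized sets one at a time is limited to $\sqrt{k/m}$. We certify a pair of sets.

Lemma 5 uses standard divergence duality (Ben-Tal et al. 2013). Its content is that the shift itself supplies the discount that Bousquet and Zhivotovskiy (2021) assume for abstention. Their learner selects a second classifier among the near-minimizers of one empirical risk. Ours uses two independent fits, which handles $d$ constraints at once and allows arbitrary training methods.

Proposition 7 is a variant of known offset bounds (Liang, Rakhlin, and Sridharan 2015; Zhivotovskiy and Hanneke 2018). We prove it for non-identically distributed examples, with the logarithm that we need. The lower bound adapts the sparse construction of Massart and Nédélec (2006).

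Theorem 10 follows Zhang et al. (2024) in reusing examples across rounds of multiplicative weights. Their bound on the number of examples relies on near-best responses within the class, which are too expensive here. We constrain the positive parts of the coverage deficits, and this bounds the growth of the pools directly.

## 8 Conclusion

We determined the minimax rate for learning small prediction sets that are valid on an $f$-divergence neighborhood of a convex hull of sources. For regular $f$, a shift radius $\rho$ has the statistical effect of a Massart margin $\sqrt\rho$, for every choice of the sources. Two independent fits and one coin attain this rate. Learners that commit to a single set do not, and under total variation no learner does.

## A Proofs

Since $\beta<1$, continuity gives
$$\beta r_0+ur_1=1,\qquad\beta f(r_0)+uf(r_1)=\rho.\tag{A.1}$$
Also $\frac12\le r_0\le1\le r_1\le1/(2u_0)$.

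### A.1 Proof of Lemmas 5 and 1

For $\rho=0$, take $s=1$. Let $\rho>0$. Then $\kappa:=y_1-y_0>0$. Otherwise $f$ would be affine on $[r_0,r_1]$, and (A.1) would give $\rho=f(1)=0$.

Write $F_j=f^*(y_j)=r_jy_j-f(r_j)$. Since $r_j\in\partial f^*(y_j)$,
$$r_0\kappa\le F_1-F_0\le r_1\kappa.\tag{A.2}$$
So $\gamma$ is well defined. It lies in $[0,\frac12]$ because $f^*$ is convex and non-decreasing.

Let $S=\sum_i\lambda_iS_i$ and $\ell=1-\phi$. The function $\ell$ takes values in $\{0,\frac12,1\}$, and equals $\frac12$ exactly on $C_1\triangle C_2$. Hence
$$f^*(y_0+\kappa\ell)=F_0+(F_1-F_0)(\ell-\gamma1_{C_1\triangle C_2})=F_0+(F_1-F_0)(1-q).$$
Apply the inequality $ty\le f(t)+f^*(y)$ with $t=dT/dS$ and $y=y_0+\kappa\ell$, and integrate against $S$:
$$y_0+\kappa\,T\ell\le\rho+F_0+(F_1-F_0)(1-Sq).$$
On the other hand, (A.1) gives
$$y_0+\kappa\alpha=\beta r_0y_0+ur_1y_1=\rho+F_0+(F_1-F_0)u .$$
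Subtracting proves Lemma 5 with $s=(F_1-F_0)/\kappa$.

Taking $C_1=C_2$ proves sufficiency in Lemma 1. For necessity, suppose $S_i(C)=b<\beta$. Reweight $S_i$ by constants on $C$ and its complement so that $T(C)=(1-\alpha)b/\beta<1-\alpha$. The Bernoulli pair with means $(T(C),b)$ arises from the pair with means $(1-\alpha,\beta)$ by keeping each success with probability $b/\beta$. By the data processing inequality, $D_f(T\Vert S_i)\le\rho$. For $\rho=0$ this $T$ is $S_i$ itself. So $C$ is not valid. ∎

### A.2 Proof of Lemma 6

The case $\rho=0$ is trivial. Let $0<a_1\le f''\le a_2$ on $[\frac12,1/(2u_0)]$. Expanding (A.1) about $1$ gives
$$\tfrac{a_1}2\,\beta u(r_1-r_0)^2\le\rho\le\tfrac{a_2}2\,\beta u(r_1-r_0)^2 .$$
Since $u_0/2\le\beta u\le1/4$, we get $r_1-r_0\asymp\sqrt\rho$.

On $[y_0,y_1]$ we have $(f^*)''\ge1/a_2$, so the numerator of $\gamma$ is at least $\kappa^2/(8a_2)$. Using (A.2) and $\kappa\ge a_1(r_1-r_0)$,
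$$\gamma\ge \frac{a_1(r_1-r_0)}{8a_2r_1}\ge c\sqrt\rho. \qquad ∎$$

### A.3 Proof of Proposition 7

We use the packing theorem of Haussler (1995). If $\mathcal V\subseteq\{0,1\}^n$ has VC dimension at most $k$ and $0<\Delta\le n$, then every $\Delta$-separated subset of $\mathcal V$ in Hamming distance has at most $e(k+1)(2en/\Delta)^k$ elements. This is at most $(4e^2n/\Delta)^k$. In this proof, $c'$ denotes a universal constant that may change from line to line.

We first show that, for $0<\gamma\le1$ and $\vartheta=\gamma/9$,
$$\log\mathbb Ee^{\vartheta G_\gamma}\le c'k\log(e+n\gamma^2/k).\tag{A.3}$$

**Symmetrization.** Put $w_C=h_C+\frac\gamma2h_C^2$. The $l$-th summand of $G_\gamma$ equals
$$w_C(Z_l)-P_lw_C-\tfrac\gamma2\big(h_C^2(Z_l)+P_lh_C^2\big).$$
By Jensen's inequality, we may replace $P_l$ by evaluation at an independent copy $Z'_l$. Swap $Z_l$ and $Z_l'$ according to independent random signs $\sigma_l$. Then split the supremum into two identically distributed parts and apply Cauchy–Schwarz. This gives $\mathbb Ee^{\vartheta G_\gamma}\le\mathbb Ee^{2\vartheta H}$, where
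$$H=\max_{v\in\mathcal V}\sum_l\big(\sigma_la_l-\tfrac\gamma2\big)v_l .$$
Here $\mathcal V$ consists of the vectors $(1\{Z_l\in C\triangle C_0\})_l$ for $C\in\mathcal C$. The coefficient $a_l$ is $\frac\gamma2-1$ if $Z_l\in C_0$, and $\frac\gamma2+1$ otherwise. Condition on the $Z_l$. Then $\mathcal V$ has VC dimension at most $k$, and $|a_l|\le\frac32$.

**Chaining.** Let $\Delta_j=2^{-j}k/\gamma^2$ and $\Lambda=\log(4e^2\max\{1,n\gamma^2/k\})$. The packing theorem gives $\Delta_j$-covers $\mathcal V_j\subseteq\mathcal V$ with $\log|\mathcal V_j|\le k(\Lambda+j)$. Let $\pi_j$ map $v$ to a nearest point of $\mathcal V_j$. Then $\pi_jv=v$ once $\Delta_j<1$, and
$$H\le\tfrac\gamma2\Delta_0+H_0+\sum_{j\ge1}H_j,$$
where
$$H_0=\max_{v\in\mathcal V_0}\sum_l\big(\sigma_la_l-\tfrac\gamma2\big)v_l,\qquad H_j=\max_{v\in\mathcal V}\sum_l\sigma_la_l(\pi_jv-\pi_{j-1}v)_l .$$
We have $\mathbb Ee^{t\sigma_la_l}\le e^{9t^2/8}$, and $9t^2/8=t\gamma/2$ at $t=4\vartheta$. Bounding the maximum by a sum gives $\log\mathbb Ee^{4\vartheta H_0}\le k\Lambda$.

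Each $H_j$ is a maximum of at most $e^{2k(\Lambda+j)}$ sums, each with at most $3\Delta_j$ nonzero terms. Hence, for $t>0$,
$$\log\mathbb Ee^{tH_j}\le2k(\Lambda+j)+\tfrac{27}8t^2\Delta_j .$$
Apply Hölder's inequality with weights $p_0=\frac12$ and $p_j=2^{-j/2}/5$, whose sum is below one:
$$\log\mathbb Ee^{2\vartheta H}\le\frac k9+\frac{k\Lambda}2+\sum_{j\ge1}\Big(2p_jk(\Lambda+j)+\frac{27\vartheta^2\Delta_j}{2p_j}\Big)\le c'k\Lambda .$$
This proves (A.3).

**Conclusion.** Let $y=\gamma\sqrt{n/k}$ and $\bar\gamma=\sqrt{(k+x)/n}$. Recall that $n\mathcal E_k(n,\gamma)=\sqrt{nk}\,\omega(y)$.

If $\gamma\ge\bar\gamma$, then $y\ge1$. By (A.3) and Markov's inequality, with probability at least $1-e^{-x}$,
$$G_\gamma\le\frac9\gamma\big(c'k\log(e+y^2)+x\big)\le c'\big(\sqrt{nk}\,\omega(y)+\sqrt{nx}\big).$$

If $\gamma<\bar\gamma\le1$, use $G_\gamma\le G_{\bar\gamma}+n\bar\gamma$ and the previous case. If $\bar\gamma>1$, use $G_\gamma\le2n$. Both give $G_\gamma\le c'\sqrt{n(k+x)}$ with the required probability. In these two cases $y^2<1+x/k$. So either $x\ge k$, or $\omega(y)\ge\omega(\sqrt2)>\frac12$, and the stated bound follows.

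The expectation bound follows in the same way with $x=0$, using Jensen's inequality in place of Markov's. ∎

### A.4 Proof of Theorems 8 and 9

For an empirical distribution $\hat S$ of $n$ points from $S$, and any $C\in\mathcal C$,
$$\hat S(C)-S(C)-\gamma S(C\triangle C_0)\le(\hat S-S)(C_0)+G_\gamma/n,\tag{A.4}$$
where $G_\gamma$ is centered at $C_0$.

**Theorem 8.** Put $n=\lfloor m/2\rfloor$ and $x=\log(6d/\delta)$. Condition on the second fit, and apply (A.4) to $\hat S_i^1$ with $C=C_1$ and $C_0=C_2$. By Hoeffding's inequality and Proposition 7, the right side is at most
$$\sqrt{x/(2n)}+c_0\big(\mathcal E_k(n,\gamma)+\sqrt{x/n}\big)$$
with probability at least $1-2e^{-x}$. This is at most $\tau$ if $c_1$ is large enough. On that event,
$$S_i(C_1)+\gamma S_i(C_1\triangle C_2)\ge\hat S_i^1(C_1)-\tau\ge\beta .$$
The same holds with the halves exchanged. Averaging the two inequalities, $S_iq\ge\beta$ for all $i$, except with probability $4de^{-x}$. Lemma 5 then gives validity.

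If $V(\beta+2\tau)<\infty$, fix a set $C^\star$ attaining it. By Hoeffding's inequality, $\hat S_i^j(C^\star)\ge\beta+\tau$ for all $i,j$, except with probability $2de^{-x}$. Smallest feasible sets then have size at most $|C^\star|$. The total failure probability is at most $6de^{-x}=\delta$.

**Theorem 9.** Let $C'$ be an independent copy of $\hat C$. Apply (A.4) with $C=\hat C$ and $C_0=C'$, and take expectations. The term $(\hat S_i-S_i)(C')$ has mean zero, so Proposition 7 gives
$$\mathbb E\big[S_i(\hat C)+\gamma S_i(\hat C\triangle C')\big]\ge\mathbb E\hat S_i(\hat C)-c_0\mathcal E_k(m,\gamma)\ge\beta .$$
Form $\phi$ and $q$ from $\hat C$ and $C'$. The last display says that $\mathbb ES_iq\ge\beta$. The weights $\lambda$ of a fixed target are not random, so Lemma 5 yields
$$\mathbb P(Y\in\hat C(X))=\mathbb E\,T\phi\ge1-\alpha.$$
The size bound follows from Hoeffding's inequality for one fixed optimal set and a union bound over the sources. ∎

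### A.5 Proof of Theorem 10

Fix $C^\star$ attaining $V(b)$. Draw in advance an infinite sequence of examples for each pool and source. For a count vector $\mathbf n=(n_i)$, let $C_j(\mathbf n)$ be the set that step 2 computes from the first $n_i$ examples of each source in pool $j$. For fixed $\mathbf n$, the sets $C_1(\mathbf n)$ and $C_2(\mathbf n)$ are independent.

**A uniform event for the pools.** Fix $\mathbf n$ with $\sum_in_i\le15N$, a subset $I\subseteq[d]$, and $j\in\{1,2\}$. Write $C_j=C_j(\mathbf n)$. Apply Hoeffding's inequality and Proposition 7 to the examples of pool $j$ from the sources in $I$, centering at $C_{3-j}$ as in (A.4). By (1), except with probability $3e^{-x_N}$,
$$\sum_{i\in I}n_i(S_i-\hat S_i^j)(C^\star)\le\xi N,\qquad \sum_{i\in I}n_i\big[(\hat S_i^j-S_i)(C_j)-\gamma S_i(C_1\triangle C_2)\big]\le\xi N .$$
There are at most $(30N)^d$ pairs $(\mathbf n,I)$. So all these inequalities hold simultaneously with probability at least $1-\delta/2$. In particular, they hold for the adaptively chosen counts.

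Taking $I=\{i:\hat S_i^j(C^\star)<b\}$ in the first inequality shows that $C^\star$ is feasible in step 2. Thus every selected set has size at most $V(b)$.

Put $g_{t,i}=b-S_iq_t$ and take $I=\{i:g_{t,i}>0\}$. Add the second inequality to the constraint in step 2, and average over $j$. This gives
$$\sum_in_{t,i}(g_{t,i})_+\le2\xi N.\tag{A.5}$$

**The fresh examples.** Let $A_{t,i}=\sum_{t'\le t}g_{t',i}$, with $A_{0,i}=0$. Since $q_t$ takes values in $[0,1]$, the process $\hat A_{t,i}-A_{t,i}$ is a martingale whose increments lie in intervals of length one. We stop it if the algorithm stops. By the maximal Azuma–Hoeffding inequality,
$$\theta|\hat A_{t,i}-A_{t,i}|\le\tfrac12\quad\text{for all }t,i,$$
except with probability $2de^{-L\xi^2/2}\le\delta/2$.

**Growth of the pools.** Work on both events, and define
$$W_{t,i}=\frac Nd\exp\Big(\theta\max_{0\le t'\le t}A_{t',i}\Big).$$
Then $e^{-1/2}W_{t-1,i}\le n_{t,i}\le e^{1/2}W_{t-1,i}+1$. Since $\theta\le1$ and $g_{t,i}\le1$, we also have $W_{t,i}\le W_{t-1,i}(1+2\theta(g_{t,i})_+)$. By (A.5), every completed round satisfies
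$$\sum_iW_{t,i}\le\sum_iW_{t-1,i}+7\theta\xi N .$$
The sum starts at $N$, and $L\theta\xi=1$. By induction, $\sum_iW_{t,i}\le8N$ and $\sum_in_{t,i}\le8e^{1/2}N+d\le15N$ throughout. So the algorithm never stops early.

Finally, $(N/d)e^{\theta A_{L,i}}\le8N$ gives $A_{L,i}/L\le\xi\log(8d)=\epsilon$. That is,
$$\frac1L\sum_{t=1}^LS_iq_t\ge\beta\quad\text{for every }i.$$
Averaging Lemma 5 over $t$ proves validity.

The counts never decrease, so the two pools use at most $30N$ examples. Step 3 uses $dL$. The stated order of $N$ follows from (1) and the bound $\mathcal E_k(n,\gamma)\le\log(e+\sqrt n)\min\{k/(\gamma n),\sqrt{k/n}\}$. ∎

### A.6 Proof of Proposition 3 and Theorem 11

There are no covariates, and $\mu$ is counting measure. A learner with a given slack also has every larger slack.

**The confidence term in (a).** Use four labels $a,b_1,b_2,b_3$ and the class $\mathcal C=\{\{a\}\}$. For $0<\epsilon\le u_0/2$, let $P_\pm$ give $a$ mass $\beta\pm\epsilon$ and spread the rest uniformly. The $\chi^2$-divergence between $P_+$ and $P_-$, in either direction, is at most $16\epsilon^2/u_0$.

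Under the null, all sources equal $P_+$. A learner with slack $\epsilon$ then has $|\hat\phi|>1$ with probability at most $\delta$.

Under alternative $i$, source $i$ is replaced by $P_-$. The reweighting in A.1 gives a target in which every label has mass below $1-\alpha$. So every valid $\phi$ has $|\phi|>1$, and the learner has $|\hat\phi|>1$ with probability at least $1-\delta$.

The $d$ likelihood ratios are independent under the null. Cauchy–Schwarz applied to their average gives
$$(1-\delta)^2\le\delta\Big(1+\frac{e^{16m\epsilon^2/u_0}-1}d\Big).$$
Hence $16m\epsilon^2/u_0\ge\log(d/(2\delta))$, which gives the first term.

**The hard class.** Let $y_*\ge8$ be a large constant depending only on $u_0$, and assume $m\ge y_*^2k$. For (a) and (c), put
$$h=\max\{4(r_1-r_0),\,y_*\sqrt{k/m}\}.$$
For (b) and Proposition 3, put $h=y_*\sqrt{k/m}$. In every case $h\le2/u_0$. Define
$$y=h\sqrt{m/k},\qquad M=\lceil y\rceil,\qquad p=\frac{\log M}{3mh^2},\qquad\epsilon=\frac{khp}{128r_1}.$$
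Since $kp=\log M/(3y^2)$ and $y\ge y_*$, we can choose $y_*$ so that $k(M+1+h)p\le u_0/4$. Then also $\epsilon\le u_0/4$.

The labels are one label $a$, the pairs in $[k]\times[M]$, and a set $B$ of at least $1/p$ further labels. For $\sigma\in[M]^k$, let
$$C_\sigma=\{a\}\cup\{(j,\sigma_j):j\in[k]\}.$$
This class has VC dimension $k$, and all its members have size $k+1$. Define a distribution $S_\sigma$ as follows:

- each pair $(j,\sigma_j)$ has mass $(1+h)p$, and every other pair has mass $p$;
- the label $a$ has mass $\beta+\epsilon-k(1+h)p\ge\frac38$;
- the remaining mass, which is at least $u_0/2$, is uniform on $B$.

Source 1 is $S_\sigma$, and all other sources are point masses at $a$. Since $S_\sigma(C_\sigma)=\beta+\epsilon$, we have $V(\beta+\epsilon)=k+1$.

**A witness distribution.** In each case we find a distribution $T$ and a number $\zeta>0$ such that
$$T(z)\ge\zeta+\tfrac{hp}4\ \text{ on }C_\sigma,\qquad T(z)\le\zeta\ \text{ off }C_\sigma,\tag{A.6}$$
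and such that every valid output satisfies
$$T\phi\ge T(C_\sigma)-r_1\epsilon.\tag{A.7}$$

*For (a) and (c).* Multiply $S_\sigma$ by $r_1$ off $C_\sigma$ and by $r_0$ on the pairs in $C_\sigma$. Set
$$T(a)=r_0(S_\sigma(a)-\epsilon)+r_1\epsilon.$$
By (A.1) and convexity of $f$, this is a probability distribution with $D_f(T\Vert S_\sigma)\le\rho$. Also $T(C_\sigma)=1-\alpha+r_1\epsilon$, which gives (A.7). With $\zeta=r_1p$, (A.6) follows from $r_0(1+h)-r_1\ge h/4$ and $S_\sigma(a)\ge(1+h)p$.

*For (b).* Here $\beta=1-\alpha+\rho$. Obtain $T$ from $S_\sigma$ by moving mass $\rho$ from $a$ uniformly to $B$, and take $\zeta=p$. Then $T\in\mathcal T_{f,\rho}$, $T(a)\ge\frac38$ and $T(C_\sigma)=1-\alpha+\epsilon$. So (A.6) and (A.7) hold.

*For Proposition 3.* Take $T=S_\sigma$ and $\zeta=p$. For $\{0,1\}$-valued outputs, Lemma 1 gives (A.7).

**A successful learner recovers $\sigma$.** Let $R(\phi)=\sum_{z\in C_\sigma}(1-\phi(z))$. If $|\phi|\le k+1$, then (A.6) gives
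$$T\phi-T(C_\sigma)\le\sum_z(T(z)-\zeta)\big(\phi(z)-1_{C_\sigma}(z)\big)\le-\tfrac{hp}4R(\phi).\tag{A.8}$$
The same size bound gives $\|\phi-1_{C_\sigma}\|_1\le2R(\phi)$.

Decode by $\hat\sigma_j=\arg\max_l\phi(j,l)$. Each wrong coordinate contributes at least one to this $\ell_1$ distance. So at most $2R(\phi)$ coordinates are wrong.

Suppose the learner has slack $\epsilon$. By (A.7) and (A.8), $R(\hat\phi)\le k/32$ with probability at least $\frac78$. The expected fraction of wrong coordinates is then below $\frac14$.

For (c), note that $\epsilon\ge c/m\ge m^{-2}$ when $m\ge K$. Marginal validity gives (A.7) in expectation. The event $|\hat\phi|>k+1$ adds at most $m^{-2}\le r_1\epsilon$ to the expectation of (A.8). Therefore
$$\mathbb E\big[R(\hat\phi)\,1\{|\hat\phi|\le k+1\}\big]\le k/16 ,$$
and the expected fraction of wrong coordinates is at most $\frac18+m^{-2}<\frac14$.

**Recovery is impossible.** If $\sigma$ and $\sigma'$ differ in one coordinate, then
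$$\mathrm{KL}\big(S_\sigma^{\otimes m}\Vert S_{\sigma'}^{\otimes m}\big)=mhp\log(1+h)\le\tfrac13\log M .$$
Draw $\sigma$ uniformly and condition on all coordinates except the $j$-th. Since $M\ge8$, Fano's inequality gives
$$\mathbb P(\hat\sigma_j\ne\sigma_j)\ge1-\frac13-\frac{\log2}{\log M}\ge\frac13 .$$
This contradicts the previous step. Hence no learner has slack
$$\epsilon=\frac{1}{384r_1}\sqrt{\frac km}\,\frac{\log M}y\ \ge\ c\sqrt{\frac km}\,\omega(y).$$
For (b) and Proposition 3 we have $y=y_*$, so this is at least $c\sqrt{k/m}$. For (a) and (c) we have $y\le y_*\big(1+(r_1-r_0)\sqrt{m/k}\big)$, so it is at least $c\,\mathcal E_k(m,r_1-r_0)$. The two terms in (a) combine because their maximum is at least half their sum.

**Part (d).** An on-demand learner with total budget $n$ can be simulated from $m=\max\{n,\lceil Kk\rceil\}$ examples per source. The hard class and Lemma 6 give
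$$\epsilon\ge\frac{ck}{m\sqrt\rho+\sqrt{km}}.$$
For $\epsilon$ below a small constant this forces $m=n$. It then gives $n\ge ck/(\epsilon(\epsilon+\sqrt\rho))$.

In the four-label instance, some source $i$ is sampled at most $n/d$ times in expectation under the null. By the chain rule, the KL divergence between the transcripts under the null and under alternative $i$ is at most $16\epsilon^2n/(du_0)$. The event $|\hat\phi|>1$ has probability at most $\frac18$ under the null and at least $\frac78$ under the alternative. So this divergence is at least $\frac34\log7>1$. Thus $n\ge cd/\epsilon^2$. ∎

### A.7 Proof of Corollary 12

If $K$ is large enough, the condition on $m$ ensures $\tau\le u_0$, so Theorem 8 applies. By Lemma 6 and the monotonicity and scaling properties of $\omega$,
$$\mathcal E_k(m,\gamma)\le K\mathcal E_k(m,\sqrt\rho),\qquad\mathcal E_k(m,r_1-r_0)\ge c\,\mathcal E_k(m,\sqrt\rho).$$
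Theorems 8 and 11(a) now give the first claim. Theorems 10 and 11(d), together with $\gamma\ge c\sqrt\rho$, give the second. ∎
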